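# When the Vanilla Block Model Catches Up with Degree Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variants of the stochastic block model are commonly compared through the integrated complete likelihood (ICL) of their best partitions. A hard partition appears to forfeit the entropy that soft assignments and continuous vertex parameters retain. Here we show that extra blocks can recover it. We assume no generative model. Our results hold for every sequence of graphs whose mean degree $d$ diverges with $\log d\le(\log n)^{1/5}$, provided that few vertices have degree far below $d$ and few edges touch vertices of degree far above $d$. We round any soft assignment with boundedly many labels, in time $n^{1+o(1)}$, to a partition whose expected log-ICL is at least the variational bound minus $o(n)$. We deduce that the vanilla model comes within $o(n)$ of the degree-corrected and boundedly overlapping models with slowly growing numbers of groups, under any i.i.d. prior on the degree parameters. Against the degree-corrected model with the uniform Dirichlet prior it wins by a linear margin, if the normalized degrees have a limit law that is not a mixture of exponentials. At every fixed mean degree, in contrast, degree correction can beat all vanilla partitions by a linear margin.

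## I. Introduction

Community detection summarizes a network by grouping vertices that play similar roles. The *stochastic block model* (SBM) makes this a statistical problem: each vertex has a label, and the probability of an edge depends only on the labels of its ends [2]. Richer variants attach continuous parameters to the vertices. The *degree-corrected* model (DC-SBM) has one per vertex [3], and overlapping models have several [4], [5].

Yan [1] proposed to choose the variant and the number of blocks together, by integrating out the continuous parameters and maximizing over partitions. The experiments there show two outcomes. When the degrees are bimodal, the vanilla SBM overtakes the DC-SBM once it has enough blocks. On a heavy-tailed network of political blogs it does not. This raises the question of whether degree correction has an advantage that extra blocks cannot remove.

There is a good reason to expect one. Sorting vertices into degree classes imitates the DC-SBM, but wide classes fit badly, and narrow classes must be paid for although the data cannot tell them apart. Under a Gaussian approximation, classes of width $x$ standard deviations lose $\log(\sqrt{2\pi}/x)+x^2/24$ nats per vertex, which is always more than $0.17$. Integrating a continuous parameter has no such cost.

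Our main contribution is to show that the vanilla SBM can avoid this loss on individual graphs. Section II reviews earlier work. In Section III we round soft assignments to hard partitions with more blocks, with little loss when the degrees are large and comparable (Theorem 1). In Section IV we treat graphs with diverging but small mean degree, few vertices of very low degree, and few edges at extreme hubs. On these graphs the vanilla SBM comes within $o(n)$ of degree-corrected and boundedly overlapping models of moderate order (Theorem 2). Against the degree prior of [1] it wins by a linear margin whenever the limiting degree law exists and is not a mixture of exponentials (Theorem 3). Finally, we show that degree correction can keep a linear advantage at every fixed mean degree (Theorem 4).

The results are asymptotic. Our partitions have $n^{o(1)}$ blocks, but far more than a network of a thousand vertices could support, so they do not contradict the experiments of [1].

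## II. Background and related work

### A. Bayesian model selection

The ICL was introduced for mixtures in [7] and computed exactly for the SBM in [8]. Its negative logarithm is the length of a two-part code, which sends a partition and then the graph. Such scores are used to compare variants in [1], [5], [6]. A frequentist test for degree correction at a given order appears in [9].

Most rigorous results assume that a block model generated the data. Cerqueira, Leonardi and Matias [10] prove consistent order selection for a penalized likelihood summed over labels. Closest to our question, Papamichalis and Ruane [11] compute thresholds for the best partition with a bounded number of labels. They also compare homogeneous and degree-corrected descriptions of a community, and show that the uniform degree prior can reward splitting by degree. Our graphs are arbitrary subject to degree conditions, and the vanilla model may use any number of blocks.

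### B. Variational criteria

Variational methods replace a partition by independent distributions on the labels [12], [13]. Their objective contains the entropy of these distributions, which the ICL lacks. The difference vanishes when the posterior concentrates on one partition [14]. It is of order $n$ when the labels remain uncertain, as finely discretized degree parameters do.

### C. Description length and bits-back coding

Bits-back coding recovers this entropy by using the choice of labels to carry a second message [15], [16]. Alternatively, a sender and a receiver who share a random list can transmit a sample by its index, at a cost close to a relative entropy [17], [18]. This yields variational code lengths directly [19]. Both approaches change the code. We keep the ordinary block model code and carry out the second idea inside the partition. Lemma 1 below is a version of the results of [17], [18], proved with the slice sampler [20].

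## III. Hard and soft assignments in the SBM

In this section we define the scores, state the rounding theorem, and design the code that proves it.

### A. The stochastic block model

Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges, degrees $d_v$ and mean degree $d=2m/n$. Logarithms are natural. We write $H$ for entropy, $H_2$ for binary entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy.

Given a labeling $g$ with $k$ nonempty blocks, let $n_s$ be the size of block $s$. Let $m_{st}$ and $N_{st}$ count the edges and the unordered vertex pairs between blocks $s$ and $t$. The vanilla likelihood is
$$P(G,g\mid q,p)=\prod_s q_s^{n_s}\prod_{s\le t}p_{st}^{m_{st}}(1-p_{st})^{N_{st}-m_{st}}.$$
With the uniform priors of [1], the log-ICL is
$$\mathrm{ICL}(g)=-\log\Big[\binom{n+k-1}{k-1}\binom{n}{n_1,\dots,n_k}\prod_{s\le t}(N_{st}+1)\binom{N_{st}}{m_{st}}\Big].$$
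Put $\ell(g)=\max_{q,p}\log P(G,g\mid q,p)$. The entropy bound on multinomial coefficients gives
$$\ell(g)-3k^2\log n\le \mathrm{ICL}(g)\le \ell(g).\tag{1}$$

A *soft assignment* $\pi$ gives each vertex a law $\pi_v$ on the labels. Its variational bound is
$$F(\pi)=\max_{q,p}\ \mathbb E\log P(G,z\mid q,p)+\sum_vH(\pi_v),$$
where the $z_v\sim\pi_v$ are independent. The variational Bayes criterion of [13] is at most $\max_\pi F(\pi)$. In lower bounds on $\ell$ or $F$ we may use weights $q$ whose sum is less than one.

### B. Rounding a soft assignment

Let $3\le\delta\le\Delta$, with $\Delta$ an integer. The *core* $U$ consists of the vertices of degree at most $\Delta$ that have at least $\delta$ neighbors of degree at most $\Delta$. Put $\beta=1-|U|/n$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\pi$ be a soft assignment with $k'$ labels, of which the core uses at most $k\le k'$. Let $\Lambda=\log(k\Delta)$ and $0<\varepsilon<1$, and suppose that*
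$$\delta\ge \frac{C\Lambda^3}{\varepsilon^2},\qquad n\ge K:=\exp\Big(\frac{C\Delta\Lambda^4}{\delta\varepsilon^2}\Big).$$
*A randomized algorithm, using an expected $O(m+nk'+nK)$ real arithmetic operations, finds a partition $g$ with at most $k'K$ blocks such that*
$$\mathbb E\,\ell(g)\ge F(\pi)-\varepsilon n-nH_2(\beta)-\sum_{v\notin U}H(\pi_v).$$

If all degrees lie in $[\delta,\Delta]$, the loss is just $\varepsilon n$. Nothing is assumed about short cycles, expansion or the origin of $G$.

### C. A code with helper vertices

We set aside a few vertices as *helpers*. The label of a helper names a pattern that forbids some labels to its neighbors, which makes its edges cheaper to encode. While the neighbors are undecided, many patterns are acceptable, so one can be named cheaply. The difference pays back the entropy that the neighbors lose.

For a large absolute constant $C_0$, put
$$\rho=\frac{\varepsilon}{C_0\Lambda},\qquad D=\frac{\rho\delta}2,\qquad \eta=\frac{8\Lambda}{\rho D},\qquad \lambda=-\log(1-\eta),$$
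$$M=(k\Delta)^4,\qquad T=(k\Delta)^{16},\qquad K_0=\lceil e^{6\eta\Delta\Lambda}\rceil .$$
If $C$ is large in terms of $C_0$, then $\eta\le1/2$ and $n\ge T$. Hence $\eta\le\lambda\le2\eta$, $D\ge16\Lambda$ and $\rho\ge1/\Delta$. Apart from the last two terms in Theorem 1, every loss below is $O(\rho\Lambda n)$, with a constant independent of $C_0$.

*Roles.* Put each vertex of degree at most $\Delta$, independently, into $A_1$ with probability $\rho$ or into $A_2$ with probability $\rho$. The helpers are $A=A_1\cup A_2$. Let $B$ consist of the vertices of $U\setminus A$ with at least $D$ neighbors in each of $A_1$ and $A_2$. By Chernoff's bound,
$$\mathbb E\big(|A|+|U\setminus B|\big)\le(4\rho+2e^{-D/4})n\le6\rho n.$$
Resample until $|A|+|U\setminus B|\le12\rho n$, and fix these sets. Let $N_a$ be the set of neighbors in $B$ of a helper $a$.

Split each label into three copies, used by $A$, by $B$ and by the remaining vertices. The role of a vertex is determined by its membership in $U$, $A$ and $U\setminus B$. So the split lowers $F$ by at most
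$$nH_2(\beta)+2nH_2(12\rho)=nH_2(\beta)+O(\rho\Lambda n).\tag{2}$$
From now on $\pi$ is the split assignment, and $B$ uses the labels $1,\dots,k$.

*Schedule.* Two helpers conflict if they are adjacent to the same vertex of $B$, or to two adjacent vertices of $B$. Give each helper in turn a round in $\{1,\dots,T\}$, uniform among those not taken by conflicting helpers. A helper has at most $2\Delta^3\le T/2$ conflicts, so two given helpers share a round with probability at most $2/T$.

Call a pair $\{u,v\}\subset B$ *clean* if no two distinct helpers, one adjacent to $u$ and the other to $v$, share a round. Edges inside $B$ are always clean. Any other pair fails to be clean with probability at most $\xi=2\Delta^2/T$.

*Patterns.* Each $v\in B$ will receive a label $z_v\in[k]$ and a *tag* $c_v\in[M]$. A *pattern* is a function $w:[k]\times[M]\to[0,4k]$, and $w(\cdot,c)$ is its column $c$. The helpers in $A_1$ choose the tags in a first stage, and those in $A_2$ choose the labels in a second. Each stage has a base law $\mu$ on patterns, with independent columns and entries of mean one.

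Every round of each stage has a fresh list $R_1,R_2,\dots$ of independent samples from $\mu$. A helper $a$ in that round computes a target law $\nu_a$ from the current state of $N_a$. It selects an index $J_a$ and a pattern $w_a$ by the following rule, and then updates $N_a$. Helpers in one round have disjoint sets $N_a$.

**Lemma 1.** *Let $\mu,\nu$ be laws on a finite set with $f=d\nu/d\mu\le e^b$. Independently of the list, draw $w'\sim\nu$ and then $y$ uniformly from $[0,f(w')]$. Let $J=\min\{j:f(R_j)\ge y\}$. Set $w=R_J$ if $J\le K_0$, and $w=w'$ otherwise. Then $w\sim\nu$ and*
$$\mathbb E\log J\le \mathrm{KL}(\nu\|\mu)+\log(1+b)+1.$$

*Proof.* The density of $y$ is $\alpha(y)=\mu(f\ge y)$. Given $y$, the index $J$ is geometric with mean $1/\alpha(y)$. Also given $y$, both $R_J$ and $w'$ have law $\mu(\cdot\mid f\ge y)$ and are independent of $J$. Thus $w\sim\nu$.

By Jensen's inequality, $\mathbb E\log J\le-\mathbb E\log\alpha(y)$. Gibbs' inequality, with the density $1/((1+b)\max(1,y))$ on $[0,e^b]$, bounds this by $\log(1+b)+\mathbb E_\nu\log^+f$. Finally, $\mathbb E_\nu\log^+f\le\mathrm{KL}(\nu\|\mu)+1/e$. ∎

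Vertices outside $B$ draw $z_v\sim\pi_v$ independently of everything else. The final partition $g$ uses the following labels:

1. a vertex $v\in B$ has label $(z_v,c_v)$;
2. a helper has label $(z_a,\text{stage},\text{round},J_a)$, with $J_a$ replaced by $0$ if it exceeds $K_0$;
3. any other vertex has label $z_v$.

There are at most $kM+2k'T(K_0+1)+k'\le k'K$ labels. The lists need not be transmitted, since they only serve to exhibit parameters that bound $\ell(g)$ from below. We write
$$X_a=\sum_{v\in N_a}\log w_a(z_v,c_v)$$
for the gain of helper $a$ on its edges. The next two lemmas hold conditionally on the schedule.

### D. Choosing the tags

In the first stage, patterns depend only on the tag. Under $\mu$, the value $w(c)$ is $0$ with probability $\eta$ and $e^\lambda$ otherwise. Each $v\in B$ holds a belief $\tau_v$ on $[M]$, initially uniform.

Helper $a$ considers the following experiment. Draw $\tilde c_v\sim\tau_v$ independently for $v\in N_a$, then draw $w$ from $\mu$ conditioned to be positive at every $\tilde c_v$. Its target $\nu_a$ is the law of $w$. After selecting $w_a$, it replaces each $\tau_v$ by the conditional law of $\tilde c_v$ given $w=w_a$. At the end of the stage, the tags are drawn independently from the final beliefs.

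**Lemma 2.** *Each tag is uniform. The tags of a clean pair with no common helper are independent. For $a\in A_1$ we have $X_a=\lambda|N_a|$, and*
$$\sum_{a\in A_1}\mathbb E\big[X_a-\mathrm{KL}(\nu_a\|\mu)\big]\ge|B|\log M-O(\rho\Lambda n).$$

*Proof.* Given the earlier rounds, $w_a\sim\nu_a$, so each $\tau_v$ is a martingale. For a clean pair with no common helper, at most one of the two beliefs changes in a round. Then $\tau_u\otimes\tau_v$ is also a martingale. This proves the first two claims. Supports only shrink, and after helper $a$ acts, $\tau_v$ is supported where $w_a=e^\lambda$. Thus $X_a=\lambda|N_a|$.

In the experiment of $a$, let $s_v$ be the probability that $\tilde c_v=\tilde c_u$ for some other $u\in N_a$. Let $Y$ be the number of distinct values among the $\tilde c_v$. Then
$$\mathrm{KL}(\nu_a\|\mu)=\lambda\,\mathbb EY-I(\tilde c;w),\qquad |N_a|-\mathbb EY\ge\tfrac12\sum_vs_v.$$
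The $\tilde c_v$ are independent, so $I(\tilde c;w)\ge\sum_vI(\tilde c_v;w)$. Therefore
$$X_a-\mathrm{KL}(\nu_a\|\mu)\ge\sum_{v\in N_a}\Gamma_{av},\qquad \Gamma_{av}:=I(\tilde c_v;w)+\frac{\lambda s_v}2 .$$

Let $c'\sim\tau_v$ be independent of the experiment. Since $w(\tilde c_v)>0$ always, data processing gives
$$I(\tilde c_v;w)\ge-\log\Pr(w(c')>0)\ge\Pr(w(c')=0)\ge\eta\,(1-\|\tau_v\|_2^2-s_v).$$
As $I\ge I/2$ and $\lambda\ge\eta$, we obtain $\Gamma_{av}\ge\frac\eta2(1-\|\tau_v\|_2^2)$.

Let $\tau_v^*$ be the final belief, and consider two cases.

Suppose $\mathbb E(1-\|\tau_v^*\|_2^2)>\rho$. Since $\|\tau_v\|_2^2$ is a submartingale and $v$ has at least $D$ helpers in $A_1$,
$$\sum_a\mathbb E\Gamma_{av}\ge\eta D\rho/2=\log M.$$

Otherwise, the mode of $\tau_v^*$ predicts $c_v$ with error probability at most $\rho$. The terms $I(\tilde c_v;w)$ are the expected drops in $H(\tau_v)$, so they telescope. By Fano's inequality,
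$$\sum_a\mathbb E\Gamma_{av}\ge\log M-\mathbb EH(\tau_v^*)\ge\log M-H_2(\rho)-\rho\log M.$$

In both cases the sum is at least $\log M-O(\rho\Lambda)$. Now sum over $v\in B$. ∎

The term $s_v$ is what lets the argument work on every graph. Vertices with similar neighborhoods may drift toward the same tag, but a helper then admits several neighbors for the price of one.

### E. Choosing the labels

The tags are now fixed. Under the base law of the second stage, a column is

- *flat*, with all entries $e^{2\lambda}$, with probability $(1-\eta)^3$;
- *pointed at $t$*, with entry $ke^{2\lambda}$ at $t$ and zeros elsewhere, with probability $(1-\eta)^2\eta/k$ for each $t\in[k]$;
- zero otherwise.

Each $v\in B$ holds a belief $\sigma_v$, initially $\pi_v$. Under $\nu_a$ the columns are independent. A column whose tag does not occur in $N_a$ follows $\mu$. A column whose tag occurs at least twice is flat. A column whose tag belongs to a single $v\in N_a$ is flat with probability $1-\eta$, and pointed at $t$ with probability $\eta\sigma_v(t)$. In the pointed case, $\sigma_v$ becomes the point mass at $t$. At the end of the stage, the $z_v$ are drawn independently from the final beliefs.

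**Lemma 3.** *Given the first stage, $z_v\sim\pi_v$, and the labels of a clean pair are independent. For $a\in A_2$, the gain $X_a$ is finite and $\mathbb E(X_a-\log K_0)_+\le\Lambda$. Moreover,*
$$\sum_{a\in A_2}\mathbb E\big[X_a-\mathrm{KL}(\nu_a\|\mu)\big]\ge\sum_{v\in B}H(\pi_v)-\rho\Lambda n.$$

*Proof.* Each $\sigma_v$ is a martingale. In any round at most one helper acts on a clean pair, and if it can update both vertices, it does so through independent columns. So $\sigma_u\otimes\sigma_v$ is a martingale. This proves the first claim.

We have $X_a=2\lambda|N_a|+Y\log k$, where $Y$ is binomial with at most $\Delta$ trials and success probability $\eta$. Using $(x-y)_+\le x^2/(4y)$ for $y>0$,
$$\mathbb E(X_a-\log K_0)_+\le\Lambda\,\mathbb E(Y-2\eta\Delta)_+\le\Lambda\frac{\operatorname{Var}Y}{4\eta\Delta}\le\Lambda.$$

Both $X_a$ and $\mathrm{KL}(\nu_a\|\mu)$ are sums over columns. A tag shared by $j\ge2$ neighbors gains $2\lambda j$ and costs $3\lambda$, leaving at least $\eta/2$ for each of them. A tag that belongs only to $v$ gains $2\lambda+\eta\log k$ in expectation and costs $2\lambda+\eta(\log k-H(\sigma_v))$, leaving $\eta H(\sigma_v)$.

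If the tag of $v$ is shared at $D/2$ or more helpers, then $v$ contributes at least $\eta D/4\ge\log k$. Otherwise it is unshared at $j\ge D/2$ helpers. Then $v$ contributes at least
$$\sum_{i<j}\eta(1-\eta)^iH(\pi_v)\ge(1-e^{-\eta D/2})H(\pi_v)\ge H(\pi_v)-\rho\Lambda.\qquad∎$$

### F. The length of the code

We now prove Theorem 1.

*Step 1: comparing $g$ with $z$.* Let $(q,p)$ maximize the likelihood of $z$. Give the label $(t,c)$ weight $q_t/M$. Give a helper label with first entry $s$ and index $j$ the weight $q_s/(2TZ\max(j,1))$, where $Z=2+\log K_0$. These weights sum to at most one.

Let $W_a=w_a$ if $J_a\le K_0$, and $W_a\equiv1$ otherwise. Given the lists, $W_a$ depends only on the label of $a$. Multiply the odds $p/(1-p)$ between a helper $a$ and a vertex $v\in B$ by $W=W_a(z_v,c_v)$, and keep all other edge probabilities. This is well defined because $W>0$ on edges, and $p=1$ occurs only on edges. The log-likelihood of the pair changes by
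$$\mathbf 1_{av\in E}\log W-\log(1+p(W-1))\ \ge\ \mathbf 1_{av\in E}\log W-p(W-1).$$
Hence
$$\ell(g)-\ell(z)\ge\sum_a(X_a-\log J_a)\mathbf 1_{J_a\le K_0}-|B|\log M-|A|\log(2TZ)-\Xi,$$
where
$$\Xi=\sum_{a\in A}\sum_{v\in B}p_{z_az_v}\big(W_a(z_v,c_v)-1\big).$$

Each term of the first sum is at least $X_a-\log J_a-(X_a-\log K_0)_+$. The positive part vanishes in the first stage and is bounded by Lemma 3 in the second. Lemma 1 applies with $b=\Delta\log(8k)$, and both $\log(1+b)$ and $\log(2TZ)$ are $O(\Lambda)$. Lemmas 2 and 3 now give
$$\mathbb E\ell(g)\ge\mathbb E\ell(z)+\sum_{v\in B}H(\pi_v)-\mathbb E\,\Xi-O(\rho\Lambda n).\tag{3}$$

*Step 2: bounding $\Xi$.* Let $n_{tc}$ count the vertices of $B$ with label $(t,c)$, and let $n_t=\sum_cn_{tc}$. Let $\overline W_a(t)$ be the average of $W_a(t,c)$ over $c$.

Since $p$ is the matrix of empirical densities and all degrees in $A\cup B$ are at most $\Delta$,
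$$\sum_{a\in A}p_{z_at}\le\Delta,\qquad \sum_{t\le k}p_{z_at}\,n_t\le\Delta,$$
where $t$ ranges over occupied labels. Therefore
$$\Xi\le4k\Delta\sum_{t,c}\Big|n_{tc}-\frac{n_t}M\Big|+\Delta\sum_a\max_t\big|\overline W_a(t)-1\big|.$$

By Lemmas 2 and 3, the mean of $n_{tc}$ depends neither on $c$ nor on the schedule, and
$$\operatorname{Var}n_{tc}\le n+n\Delta^2+\xi n^2\le4\Delta^2n^2/T.$$
So the first term has mean at most $4k\Delta\cdot2kM\cdot2\Delta n/\sqrt T=16n/(k\Delta)^2$.

For the second term, $w_a$ can be coupled with a sample from $\mu$ that differs from it in at most $\Delta$ columns. Thus
$$\mathbb E\max_t|\overline W_a(t)-1|\le \frac{4k^2}{\sqrt M}+\frac{4k\Delta}M\le\frac8{\Delta^2}.$$
Together these bounds give $\mathbb E\,\Xi\le O(\rho n)$.

*Step 3: comparing $z$ with independent labels.* Let $\bar n_s,\bar m_{st},\bar N_{st}$ be the expected counts under independent labels. Then
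$$F(\pi)-\sum_vH(\pi_v)=\sum_s\bar n_s\log\frac{\bar n_s}n-\sum_{s\le t}\bar N_{st}H_2\Big(\frac{\bar m_{st}}{\bar N_{st}}\Big).\tag{4}$$
Our labels have $\mathbb En_s=\bar n_s$. They also have $\mathbb Em_{st}=\bar m_{st}$, because edges inside $B$ are clean. Exchanging maximum and expectation shows that $\mathbb E\ell(z)$ is at least the right side of (4) with $\mathbb EN_{st}$ in place of $\bar N_{st}$.

These two counts differ only for labels $s,t$ used by $B$. For such a pair put $y=\min(\bar n_s,\bar n_t)$. The law of each $z_v$ does not depend on the schedule, so
$$\mathbb EN_{st}\le\bar N_{st}+\xi ny.$$
Also $\bar m_{st}\le\Delta y$ and $\bar N_{st}\ge y(y-1)/2$.

The function $N\mapsto NH_2(\bar m/N)$ increases, with derivative at most $\bar m/(N-\bar m)$. If $y\ge4\Delta+2$, then $\bar N_{st}-\bar m_{st}\ge y^2/4$, and the term increases by at most $4\xi\Delta n$. Otherwise the whole term is at most $\bar m_{st}\log(en^2/\bar m_{st})=O(\Delta^2\log n)$. There are at most $k^2$ such terms, and $n\ge T$. Hence
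$$\mathbb E\ell(z)\ge F(\pi)-\sum_vH(\pi_v)-O(\rho n).$$

Combine this with (2), (3), Step 2 and the bound $\sum_{v\in U\setminus B}H(\pi_v)\le12\rho\Lambda n$. The inequality of Theorem 1 follows when $C_0$ is large.

*Step 4: running time.* Only the first $K_0$ entries of each list are read. The only expensive operation is exact inference in the experiment of Section III-D.

To avoid it, each helper draws a set $\Pi$ of $n_0=\Delta MK_0$ independent copies of $\tilde c$, and runs its experiment with their empirical law. The density and the posteriors are then sums of $n_0$ terms. After averaging over $\Pi$, the law of $(\tilde c,w)$ is unchanged. The martingale and support properties also remain exact.

The expected relative entropy increases by $I(w;\Pi)$. The expected drop in $H(\tau_v)$ exceeds $I(\tilde c_v;w)$ by $I(\tilde c_v;\Pi\mid w)$. Both corrections are at most $I(\tilde c_v,w;\Pi)$. Bounding relative entropy by the $\chi^2$ divergence,
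$$I(\tilde c_v,w;\Pi)\le\frac1{n_0}\sum_x\max_{\tilde c}\Pr\big((\tilde c_v,w)=x\mid\tilde c\big)\le\frac{Me^{\lambda\Delta}}{n_0}\le\frac1\Delta.$$
So Lemma 2 loses at most two further nats per helper. The work for the lists, and for each vertex of $A\cup B$, is polynomial in $k\Delta K_0$. It is therefore at most $K$ when $C$ is large. ∎

## IV. Bayesian model selection against the DC-SBM

In this section we express the posterior of the degree parameters as a soft assignment, and then round it.

### A. Degree-corrected and overlapping block models

We treat both variants together [3]–[5]. There are $k$ groups. Each vertex has a vector $\theta_v\in[0,\infty)^k$ with at most $r$ nonzero entries, and $g$ assigns a group to each end of each edge. The DC-SBM is the case $r=1$.

Let $d_{vs}$ count the ends at $v$ in group $s$, and let $e_{st}$ count the oriented edges with end groups $(s,t)$. Put $D_s=\sum_te_{st}$ and $\Theta_s=\sum_v\theta_{vs}$. For a symmetric affinity matrix $\omega$, the Poisson likelihood of a simple graph is
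$$P(G,g\mid\theta,\omega)=\prod_{v,s}\theta_{vs}^{d_{vs}}\prod_{s,t}\omega_{st}^{e_{st}/2}e^{-\Theta_s\Theta_t\omega_{st}/2}.$$
If the $\theta_v$ are i.i.d. with prior $\kappa$, we give the model the score
$$S(g,\kappa)=\log\int\sup_\omega P(G,g\mid\theta,\omega)\prod_v\kappa(d\theta_v),\qquad S_{k,r}=\sup_{g,\kappa}S(g,\kappa).$$
This score is generous. It charges nothing for $\omega$, and the prior may be chosen after seeing the graph. It does not cover priors placed directly on the exact degree sequence, such as the histogram prior of [6].

Let $\mathrm{ICL}_{DC}(g)$ be the log-ICL of the DC-SBM with the prior of [1], under which $\theta/n_s$ is uniform on the simplex in each block. The priors on $q$ and $\omega$ are arbitrary. We use the normalized probability, without the Jacobian factor and the recentering that appear in [1].

We have $\mathrm{ICL}_{DC}(g)\le S_{k,1}$. Indeed, a uniform point of the simplex is a normalized vector of i.i.d. exponentials, and $\sup_\omega P$ is invariant under rescaling a group. So we may take for $\kappa$ the mixture that puts an exponential law on axis $s$ with weight $n_s/n$.

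### B. The posterior as a soft assignment

Groups with $D_s=0$ can be dropped. Define
$$\varphi_v(\theta)=\prod_s\theta_s^{d_{vs}}e^{-\theta_s},\qquad \Phi_0=m+\frac12\sum_{s,t}e_{st}\log\frac{e_{st}}{D_sD_t},$$
$$\Phi(g,\kappa)=\Phi_0+\sum_v\log\int\varphi_v\,d\kappa.$$

**Lemma 4.** *For all $g$ and $\kappa$ there is a prior $\kappa'$, with the same $k$ and $r$, such that $S(g,\kappa)\le\Phi(g,\kappa')+O(k\log n)$.*

*Proof.* We may assume that $S(g,\kappa)>-\infty$, so each vector $\mathbf d_v=(d_{vs})_s$ has at most $r$ nonzero entries. Write $\alpha\theta$ for the entrywise product. Maximizing at $\omega_{st}=e_{st}/(\Theta_s\Theta_t)$ and at $\alpha_s=D_s/\Theta_s$ shows that
$$\sup_\omega P(G,g\mid\theta,\omega)=e^{\Phi_0}\sup_\alpha\prod_v\varphi_v(\alpha\theta_v).$$
For an integer $j\ge1$ and $\Theta>0$, we have $\sup_xx^je^{-x\Theta}\le j\int_0^\infty x^{j}e^{-x\Theta}\,dx/x$. So if $\kappa_\alpha$ is the law of $\alpha\theta$,
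$$e^{S(g,\kappa)-\Phi_0}\le\Big(\prod_sD_s\Big)\int\prod_v\Big(\int\varphi_v\,d\kappa_\alpha\Big)\prod_s\frac{d\alpha_s}{\alpha_s}.$$

For each $s$ choose a vertex $v(s)$ with $d_{v(s)s}\ge1$, and let $V_0$ be the set of these vertices. Bound the product over $v\notin V_0$ by its supremum over $\alpha$. In the remaining integral over $\alpha_s$, bound all factors except that of $v(s)$ by their maxima. Since $\Gamma(j)\le e\,j^je^{-j}$ for integers $j\ge1$, the remaining integral is at most $e^k\prod_{v\in V_0}\varphi_v(\mathbf d_v)$.

Choose $\alpha$ that attains half of the supremum. Let $\kappa'$ mix $\kappa_\alpha$, with weight $1-1/n$, and the uniform law on $\{\mathbf d_v:v\in V_0\}$, with weight $1/n$. The mixing weights and the factor $\prod_sD_s$ cost $O(k\log n)$. ∎

**Lemma 5.** *Let $0<\gamma\le1$ and $L(x)=\big(1+k+k\gamma^{-1}\log(x/\gamma)\big)^r$. For all $g$ and $\kappa$ there is a soft assignment $\pi$ such that*
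$$F(\pi)\ge\Phi(g,\kappa)-\gamma(2m+rn)-7r\beta n-nH_2(\beta).$$
*It uses at most $L(\Delta)$ labels on the core. Outside the core it consists of point masses on at most $L(n)$ further labels.*

*Proof.* Assume that $\Phi(g,\kappa)>-\infty$. Define $[\theta]_x$ by clipping each positive entry to $[\gamma,x]$, and then rounding it down to the grid $\{\gamma e^{\gamma i}:i\ge0\}$. This map takes at most $L(x)$ values. If $d_v\le x$, then
$$\varphi_v([\theta]_x)\ge e^{-\gamma(d_v+r)}\varphi_v(\theta).\tag{5}$$
The label of $v$ will be a rounded vector $x_v$, together with the indicator of $U$.

*Core vertices.* Let $q^{\rm in}$ be the law of $[\theta]_\Delta$ under $\kappa$, and take $\pi_v\propto q^{\rm in}\varphi_v$. By (5),
$$\mathbb E\log\big(q^{\rm in}(x_v)\varphi_v(x_v)\big)+H(\pi_v)=\log\sum_xq^{\rm in}(x)\varphi_v(x)\ge\log\int\varphi_v\,d\kappa-\gamma(d_v+r).\tag{6}$$

*Other vertices.* Let $i\ge0$ be an integer and $j=\lceil\sqrt i\,\rceil$. For every $y\ge0$,
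$$y^ie^{-y}\le i^ie^{-i}e^{-(\sqrt y-\sqrt i)^2}\le e^{21/4}\,j^{2i}e^{-j^2}e^{-|j-\sqrt y|}.\tag{7}$$
The first inequality follows from $\log x\le2(\sqrt x-1)$. The second uses $(\sqrt y-\sqrt i)^2\ge|j-\sqrt y|-5/4$ and, for $i\ge1$,
$$i\log(j^2/i)-(j^2-i)\ge-(j^2-i)^2/j^2\ge-4.$$

Given $\theta\sim\kappa$, choose integers $j_s\ge0$ independently. Take $j_s=0$ if $\theta_s=0$. Otherwise use the weights $\frac13e^{-|j_s-\sqrt{\theta_s}|}$, whose sum is less than one. Let $q^{\rm out}$ be the resulting subprobability law of $[(j_s^2)_s]_n$.

For $v\notin U$, let $x_v$ be the rounded vector given by $j_s=\lceil\sqrt{d_{vs}}\,\rceil$. By (5), (7) and $21/4+\log3<7$,
$$\log\big(q^{\rm out}(x_v)\varphi_v(x_v)\big)\ge\log\int\varphi_v\,d\kappa-\gamma(d_v+r)-7r.\tag{8}$$
We use the label weights $(1-\beta)q^{\rm in}$ and $\beta q^{\rm out}$, at an extra cost of $nH_2(\beta)$.

*Edges.* Put $\bar\Theta_s=\sum_v\mathbb Ex_{vs}$ and $\omega_{st}=e_{st}/(\bar\Theta_s\bar\Theta_t)$. Between labels $x$ and $x'$ use the edge probability $y/(1+y)$, where $y=x^{\mathsf T}\omega x'$. The log-likelihood of a pair is then at least $\mathbf 1_{uv\in E}\log y-y$.

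The expected sum of $y$ over all pairs is at most $\frac12\bar\Theta^{\mathsf T}\omega\bar\Theta=m$. On an edge with end groups $(s,t)$ we have $y\ge x_{us}x_{vt}\omega_{st}$. Since $D_s\log(D_s/\bar\Theta_s)\ge D_s-\bar\Theta_s$ and $\sum_sD_s=2m$, the expected log-likelihood of all pairs is at least
$$\Phi_0+\sum_v\mathbb E\log\varphi_v(x_v).$$
Adding the label weights and entropies, and using (6) and (8), proves the lemma. ∎

### C. Comparing models across orders

Consider a sequence of graphs with $n\to\infty$, and a number of groups $k=k(n)$. We assume:

- **(A1)** $d\to\infty$ and $\log(kd)\le\min(d,\log n)^{1/5}$ for all large $n$.
- **(A2)** $\displaystyle\lim_{b\to\infty}\limsup_{n\to\infty}\frac1n\Big(\#\{v:d_v<d/b\}+\sum_{v:\,d_v>bd}\frac{d_v}d\Big)=0.$

Condition (A1) allows $d$ to diverge arbitrarily slowly, or as any power of $\log n$. Condition (A2) holds whenever the empirical law of $d_v/d$ converges to a law on $(0,\infty)$ with mean one, however heavy its tail.

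**Theorem 2.** *Assume (A1) and (A2).*

*(a) For fixed $r$, there are partitions $g^*$ with $n^{o(1)}$ blocks such that $\mathrm{ICL}(g^*)\ge S_{k,r}-o(n)$.*

*(b) For fixed $k$, any soft assignment $\pi$ with $k$ labels can be rounded, in expected time $n^{1+o(1)}$, to a partition $g^*$ with $\mathbb E\,\mathrm{ICL}(g^*)\ge F(\pi)-o(n)$.*

*Proof.* Fix $0<\varepsilon<1/2$. We first show that the core can be made large. By (A2) there is $b_1$ such that, for large $n$, at most $\varepsilon n/3$ vertices have degree below $d/b_1$. There is also $b\ge2b_1\ge2$ such that the vertices of degree above $bd$, which we call hubs, have total degree at most $\varepsilon nd/(6b_1)$. Then there are at most $\varepsilon n/3$ hubs, and at most $\varepsilon n/3$ vertices have $d/(2b_1)$ or more hub neighbors. So $\delta=d/b$ and $\Delta=\lfloor bd\rfloor$ give $\beta\le\varepsilon$.

Apply Lemma 5 with $\gamma=d^{-2}$, and then Theorem 1. Here $\Lambda=O(\log(kd))$, so (A1) gives $\Lambda^3=o(\delta)$ and $\log K=O(\Lambda^4)=o(\log n)$. Also $L(n)=n^{o(1)}$. Thus the hypotheses of Theorem 1 hold for large $n$, the partition has $n^{o(1)}$ blocks, and the gap in (1) is $o(n)$. Uniformly in $g$ and $\kappa$, some outcome satisfies
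$$\mathrm{ICL}(g^*)\ge\Phi(g,\kappa)-n\big((7r+1)\varepsilon+2H_2(\varepsilon)+o(1)\big).$$
Letting $\varepsilon\to0$ slowly, we get
$$\mathrm{ICL}(g^*)\ge\Phi(g,\kappa)-o(n).\tag{9}$$
Lemma 4 now gives (a). For (b), apply Theorem 1 directly with the same core, and use $\sum_{v\notin U}H(\pi_v)\le\varepsilon n\log k$. ∎

For the degree prior of [1], the comparison is usually strict.

**Theorem 3.** *Assume (A1) and (A2). Suppose that the empirical law of $d_v/d$ converges weakly to a law $\mathcal L$ that is not a mixture of exponential laws. Then there is $c>0$ such that, for large $n$,*
$$\max_{g^*}\mathrm{ICL}(g^*)\ \ge\ \max_{g\text{ with at most }k\text{ blocks}}\mathrm{ICL}_{DC}(g)+cn.$$

*Proof.* Let $\mathcal E_x$ be the exponential law with mean $x$, and let $\mathcal E_0$ be the point mass at zero. By (A2), $\mathcal L$ has no atom at zero, so it is not a mixture of the $\mathcal E_x$, $x\ge0$. These mixtures form a convex set. The set is weakly closed, because tightness of the mixtures forces tightness of the mixing laws.

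By the Hahn–Banach theorem, there is a bounded continuous $\psi$ with $\int\psi\,d\mathcal L>0$ and $\int\psi\,d\mathcal E_x\le0$ for all $x$. After scaling $\psi$ down, we have $|\psi|\le1/2$ and $2c:=\int\log(1+\psi)\,d\mathcal L>0$.

Fix $g$, and put $\bar d_s=D_s/n_s$. The Dirichlet integral of $\prod_v(\theta_v/n_s)^{d_v}$ over block $s$ equals
$$\frac{(n_s-1)!}{(D_s+n_s-1)!}\prod_{g(v)=s}d_v!\,.$$
On the other hand, placing $\mathcal E_{\bar d_s}$ on axis $s$,
$$\prod_{g(v)=s}\int\varphi_v\,d\mathcal E_{\bar d_s}=\frac{D_s^{D_s}n_s^{n_s}}{(D_s+n_s)^{D_s+n_s}}\prod_{g(v)=s}d_v!\,.$$
Bound the integrals over $q$ and $\omega$ by their maxima. Stirling's formula then gives
$$\mathrm{ICL}_{DC}(g)\le\Phi_0+\sum_v\log\Big(\frac{n_{g(v)}}n\int\varphi_v\,d\mathcal E_{\bar d_{g(v)}}\Big)+O(k\log n).$$

Let $\kappa$ put the measure $(n_s/n)(1+\psi(\theta/d))\,\mathcal E_{\bar d_s}(d\theta)$ on axis $s$. Its total mass is at most one, and we place the rest at the origin. Then
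$$\Phi(g,\kappa)\ge\mathrm{ICL}_{DC}(g)+\sum_v\log\big(1+\mathbb E\psi(Y_v/d)\big)-O(k\log n),$$
where $Y_v$ is Gamma with shape $d_v+1$ and rate $1+1/\bar d_{g(v)}$, and $Y_v=0$ if $\bar d_{g(v)}=0$.

In a block with $\bar d_s<\sqrt d$, at least half of the vertices have degree at most $2\sqrt d$. By (A2), such blocks contain $o(n)$ vertices in total. For the other vertices with $d_v\le bd$, where $b$ is any constant, $Y_v/d-d_v/d\to0$ in mean square, uniformly. All the summands are bounded, so their sum is $2cn+o(n)$, uniformly in $g$. Now apply (9). ∎

A mixture of exponentials with positive means has a nonincreasing density on $(0,\infty)$. So Theorem 3 covers two-point laws, log-normal laws, and Pareto laws on $[x_0,\infty)$ with finite mean. In this regime a heavy tail does not by itself keep the DC-SBM ahead.

### D. Networks of bounded mean degree

Helpers need many edges to work with. The last result shows that this limitation belongs to the vanilla model itself.

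**Theorem 4.** *Fix $d_0>0$. Draw $G$ from the one-block DC-SBM with $\theta/n$ uniform on the simplex and $\omega=d_0/n$, conditioned to be simple. Let $g_1$ be the one-block partition, scored with a uniform prior on $\omega\in[0,1]$. There is $c=c(d_0)>0$ such that, with probability tending to one,*
$$\max_g\mathrm{ICL}(g)\le\mathrm{ICL}_{DC}(g_1)-cn,$$
*where the maximum is over partitions with any number of blocks.*

*Proof.* Let $P$ be the law of $G$. Before conditioning, the probability of being simple is bounded below, by $e^{-x}(1+x)\ge e^{-x^2/2}$ and Jensen's inequality. Integrating over $\omega\in[d_0/n,\,d_0/n+n^{-2}]$ therefore gives $\mathrm{ICL}_{DC}(g_1)\ge\log P(G)-O(\log n)$. It suffices to compare the vanilla model with $P$.

Let $X_1,X_2,X_3$ count the components that are paths on one, two and three vertices. Put $a_j=\int x^je^{-x}\,d\mathcal E_{d_0}=j!\,d_0^j/(1+d_0)^{j+1}$. The usual first and second moment computation for small components [21] gives $X_i/n\to x_i$ in probability, where
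$$x_1=a_0,\qquad x_2=\frac{a_1^2}{2d_0},\qquad x_3=\frac{a_1^2a_2}{2d_0^2}.$$
In particular, $x_1x_3=4x_2^2$.

Let $Q(G,g)=e^{\mathrm{ICL}(g)}$. For each number of blocks, $Q$ has total mass at most one, so its overall mass is at most $n$. By Markov's inequality, for any set $\mathcal A$ of pairs $(G,g)$,
$$\sum_{g:(G,g)\in\mathcal A}Q(G,g)\le n\,Q(\mathcal A)\,P(G)\tag{10}$$
with probability at least $1-1/n$.

For a label $t$, let $Y=(Y_1,Y_2,Y_3)$ count the components of the three kinds that are labeled entirely $t$. Fix a small $\zeta>0$. Let $\mathcal A$ be the set of pairs for which, for some $t$, the vector $Y/n$ is within $2\zeta$ in every coordinate of one of
$$(x_1,x_2,x_3),\quad(0,x_2,x_3),\quad(x_1,x_2,0),\quad(0,x_2,0).$$

*The set $\mathcal A$ has small mass.* Fix $g$ and $t$. Condition on the union $Z$ of the components counted by $Y$, on the number of edges in $Z$, and on the graph outside $Z$. Since $Q$ depends only on block counts, the graph on $Z$ is uniform among forests with that many edges and with components of at most three vertices. The number of such forests with counts $Y$ is
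$$\frac{|Z|!}{Y_1!\,Y_2!\,Y_3!\,2^{Y_2+Y_3}}.$$

The move $Y\mapsto Y+(1,-2,1)$ preserves the numbers of vertices and edges. It multiplies this count by
$$\frac{2Y_2(Y_2-1)}{(Y_1+1)(Y_3+1)}.$$
The ratio is close to $1/2$ near the first of the four points, and is large near the other three. So for small $\zeta$, each of $\lfloor\zeta n\rfloor$ successive moves in the appropriate direction multiplies the count by at least $3/2$. Summing over $Y$, $t$ and the number of blocks,
$$Q(\mathcal A)\le(n+1)^3(2/3)^{\lfloor\zeta n\rfloor}.$$

*Every good partition lies in $\mathcal A$.* Suppose that $Q(G,g)\ge e^{-c'n}P(G)$, where $c'$ is small compared with $\zeta$. Automorphisms of $G$ preserve $Q$. So (10), applied to the set of all pairs, shows that $g$ has at most $n^2e^{c'n}$ images under them.

It follows that all but $\zeta n$ components of each kind are labeled in the same way. Otherwise we could independently swap $\lfloor\zeta n/2\rfloor$ disjoint pairs of differently labeled components. The common labeling of the isolated edges must also give both ends the same label $t$, since otherwise we could flip these edges independently. Hence $(G,g)\in\mathcal A$, provided that $|X_i/n-x_i|\le\zeta$ for each $i$.

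Now (10) gives $e^{-c'n}\le nQ(\mathcal A)$, which is false for small $c'$ and large $n$. So with probability tending to one no such $g$ exists, and the theorem holds with $c=c'/2$. ∎
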